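# A Short Proof of Convergence for Simulated Annealing with Noisy or Imprecise Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelfand and Mitter (Ref. 1) studied simulated annealing on a finite set, with an irreducible proposal matrix and temperatures $T_k$ decreasing to zero. They showed that independent centered Gaussian errors of standard deviation $o(T_k)$, or deterministic errors of size $o(T_k)$, in the energy differences do not affect whether the algorithm converges in probability to the global minima. Their argument rests on a theorem of Tsitsiklis (Ref. 2). A short, self-contained proof of both results is given. It is based on one inequality between weighted occupation times, obtained by summation by parts. Neither reversibility nor aperiodicity is assumed, and $o(T_k)$ is relaxed to $O(T_k)$.

**Key Words.** Simulated annealing, noisy measurements, nonstationary Markov chains, rare transitions, occupation times.

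## 1. Introduction

Simulated annealing (Refs. 3 and 4) searches for the minimum of an energy function by making random moves, accepting uphill moves less and less often as a temperature is lowered. In applications the change in energy is often only estimated. One would like to know how accurate the estimates must be for convergence to be unaffected.

Let $U$ be a real function on a finite set $\Sigma$, and let $S$ be its set of global minimizers. Fix a stochastic matrix $Q=[q_{ij}]$ on $\Sigma$ and positive temperatures $T_1,T_2,\ldots$. The annealing chain $\{X_k\}$ is the Markov chain whose transition probabilities at time $k$ are

$$p_k^X(i,j)=q_{ij}\exp\{-[U(j)-U(i)]^+/T_k\},\qquad j\ne i, \tag{1}$$

where $x^+=\max\{x,0\}$. Thus a candidate $j$ is drawn from $Q$ and accepted with the probability given by the exponential factor. The chain is said to converge if $P\{X_k\in S\}\to1$.

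Hajek (Ref. 5) determined the decreasing schedules which give convergence, assuming a weak form of reversibility. Tsitsiklis (Ref. 2) treated nonreversible chains whose transition probabilities are known only up to constant factors. He first estimates the orders of magnitude of the multistep transition probabilities of approximately stationary chains, and then applies the estimates on long stretches of the schedule. Gelfand and Mitter (Ref. 1) computed the asymptotics of the noisy transition probabilities and invoked this theorem. They concluded that, for irreducible $Q$, $T_k\downarrow0$, and errors of size $o(T_k)$, the noisy chain converges iff the exact chain does.

Other approaches to annealing use the hierarchy of cycles of Freidlin and Wentzell (Refs. 6–8) or spectral estimates (Ref. 9). For other noise distributions, Gutjahr and Pflug (Ref. 10) and Bouttier and Gavra (Ref. 11) obtain sufficient conditions for convergence when the variance decays polynomially.

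The work closest in method to ours is that of Connors and Kumar (Refs. 12 and 13), continued in Refs. 14 and 15. The idea of weighting state probabilities by powers of the small parameter, and balancing the resulting sums across cuts, is theirs. They record which of the infinite sums diverge, and deduce, for example, when a minimum is hit with probability one.

Here we carry out this balance on a finite time interval and keep the boundary term. The resulting inequality bounds both the time spent in shallow states and the probability of moving from one given state to another. These two bounds yield the necessary and sufficient condition for convergence in probability. The condition is known; the contribution is the proof. It needs no cycle decomposition, induction over time scales, or spectral estimate. The only fact taken from Markov chain theory is that a finite irreducible chain has a stationary distribution.

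Section 2 defines the chains with measurement errors. Section 3 states the convergence criterion and derives the results of Ref. 1. Section 4 proves the criterion, and Section 5 contains closing comments.

## 2. Annealing with Measurement Errors

Suppose that, at time $k$, the acceptance test uses $U(j)-U(i)+W_k$ in place of the true difference. The real random variable $W_k$ is independent of the candidate, of the states up to time $k$, and of the earlier errors. The states then form a Markov chain $\{Y_k\}$ with

$$p_k^Y(i,j)=q_{ij}\,E\exp\{-[U(j)-U(i)+W_k]^+/T_k\},\qquad j\ne i. \tag{2}$$

The chain with noisy measurements in Ref. 1 is the case where $W_k$ is Gaussian with mean $0$ and variance $\sigma_k^2$. The chain with imprecise measurements, denoted $\{Z_k\}$, is the case where $W_k$ equals a number $\beta_k$.

All initial distributions are arbitrary. The symbol $\downarrow0$ means nonincreasing with limit zero, and $\epsilon^\infty=0$ for $0<\epsilon<1$. We put $s=|\Sigma|$ and assume $s\ge2$, the case $s=1$ being trivial.

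## 3. Convergence of the Perturbed Chains

We begin with the general criterion, whose proof occupies Section 4.

**Theorem 3.1.** Let $\alpha(i,j)\in[0,\infty]$ be given for $j\ne i$. Call $(i,j)$ an edge if $\alpha(i,j)<\infty$, and suppose that the resulting directed graph on $\Sigma$ is strongly connected. Then there is a function $D:\Sigma\to[0,\infty]$, depending only on $\alpha$, with the following property.

Let $\epsilon_k\in(0,1)$ with $\epsilon_k\downarrow0$. Let $\{N_k\}$ be a Markov chain whose transition matrices $p_k$ satisfy

$$c_1\epsilon_k^{\alpha(i,j)}\le p_k(i,j)\le c_2\epsilon_k^{\alpha(i,j)},\qquad k\ge1,\quad j\ne i, \tag{3}$$

for some constants $c_1,c_2>0$. Then, for every state $i$,

$$\lim_{k\to\infty}P\{N_k=i\}=0\quad\text{iff}\quad\sum_{k=1}^\infty\epsilon_k^{D(i)}=\infty. \tag{4}$$

**Remark 3.1.** For $\Lambda\subset\Sigma$, put $\delta^*=\max_{i\notin\Lambda}D(i)$, with $\delta^*=0$ if $\Lambda=\Sigma$. Applying (4) to each state outside $\Lambda$ shows that $P\{N_k\in\Lambda\}\to1$ iff $\sum_k\epsilon_k^{\delta^*}=\infty$. This is the theorem of Tsitsiklis in the form quoted as Theorem 3.1 of Ref. 1, without its aperiodicity hypothesis.

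**Remark 3.2.** If $Q$ is irreducible and $T_k\downarrow0$, the theorem applies to $\{X_k\}$. Take $\epsilon_k=\exp(-1/T_k)$, and let $\alpha(i,j)$ be $[U(j)-U(i)]^+$ when $q_{ij}>0$ and $\infty$ otherwise. With $\Lambda=S$, we find that $\{X_k\}$ converges iff

$$\sum_{k=1}^\infty\exp(-\delta^*/T_k)=\infty. \tag{5}$$

The errors enter only through the following elementary comparison.

**Proposition 3.1.** If $\rho_k=E\exp(|W_k|/T_k)$ is finite, then

$$\rho_k^{-1}p_k^X(i,j)\le p_k^Y(i,j)\le\rho_k\,p_k^X(i,j),\qquad j\ne i.$$

**Proof.** Since $|(x+w)^+-x^+|\le|w|$, the ratio of the exponential in (2) to that in (1) lies between $\exp(-|W_k|/T_k)$ and $\exp(|W_k|/T_k)$. Take expectations, and note that $E\exp(-|W_k|/T_k)\ge1/\rho_k$ by Jensen's inequality. □

**Corollary 3.1.** Let $Q$ be irreducible, let $T_k\downarrow0$, and assume $\sup_k\rho_k<\infty$. Then

$$\lim_{k\to\infty}P\{Y_k\in S\}=1\quad\text{iff}\quad\lim_{k\to\infty}P\{X_k\in S\}=1.$$

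The assumption on $\rho_k$ holds for centered Gaussian errors with $\sigma_k=O(T_k)$.

**Proof.** By Proposition 3.1, $\{Y_k\}$ satisfies (3) with the same $\alpha$ and $\epsilon_k$ as $\{X_k\}$. Hence each chain converges iff (5) holds. In the Gaussian case, $e^{|x|}\le e^x+e^{-x}$ gives $\rho_k\le2\exp(\sigma_k^2/2T_k^2)$. □

The choice $W_k=\beta_k$ gives the deterministic case.

**Corollary 3.2.** Let $Q$ be irreducible, let $T_k\downarrow0$, and assume $\beta_k=O(T_k)$. Then

$$\lim_{k\to\infty}P\{Z_k\in S\}=1\quad\text{iff}\quad\lim_{k\to\infty}P\{X_k\in S\}=1.$$

**Remark 3.3.** These corollaries contain Corollaries 3.1 and 3.2 of Ref. 1, where $\sigma_k$ or $\beta_k$ is $o(T_k)$. Under that hypothesis $\rho_k\to1$, by dominated convergence in the Gaussian case. So Proposition 3.1 also gives the asymptotic equivalence of transition probabilities in Propositions 3.1 and 3.2 of Ref. 1.

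## 4. Proof of the Convergence Criterion

We first construct $D$. The functions $V$ and $H$ below play the roles of the virtual energy and the communication altitude of Refs. 6–8, and $D$ that of the depth in Ref. 5. Everything we need about them is proved here. A *cut* is a nonempty proper subset of $\Sigma$.

**Lemma 4.1.** There is a function $V:\Sigma\to\mathbb R$, chosen using only $\alpha$, such that for every cut $A$,

$$\min_{a\in A,\ b\notin A}[V(a)+\alpha(a,b)]=\min_{a\in A,\ b\notin A}[V(b)+\alpha(b,a)]. \tag{6}$$

**Proof.** For $0<\epsilon<1$, let $\pi_\epsilon$ be the stationary distribution of the irreducible stochastic matrix with off-diagonal entries $\epsilon^{\alpha(a,b)}/s$. Some state has mass at least $1/s$, and $\pi_\epsilon(b)\ge\pi_\epsilon(a)\epsilon^{\alpha(a,b)}/s$ along each edge. Hence every state has mass at least $s^{-s}\epsilon^{s\bar\alpha}$, where $\bar\alpha$ is the largest finite value of $\alpha$.

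Write $\pi_\epsilon(a)=\epsilon^{V_\epsilon(a)}$. Then $V_\epsilon$ stays bounded as $\epsilon\to0$, so it has a limit $V$ along some sequence $\epsilon\to0$. In equilibrium the flows out of and into $A$ are equal:

$$\sum_{a\in A,\ b\notin A}\epsilon^{V_\epsilon(a)+\alpha(a,b)}=\sum_{a\in A,\ b\notin A}\epsilon^{V_\epsilon(b)+\alpha(b,a)}.$$

Each sum lies between its largest term and $s^2$ times that term. Taking logarithms to the base $\epsilon$ and passing to the limit gives (6). □

Let $h(A)$ be the common value in (6). It is finite by strong connectivity, and $h(A)=h(\Sigma\setminus A)$. Define $H(i,i)=V(i)$ and

$$H(i,j)=\max\{h(A):j\in A,\ i\notin A\},\qquad i\ne j,$$

$$D(i)=\min\{H(i,j)-V(i):V(j)<V(i)\},$$

where the minimum of the empty set is $\infty$. The function $H$ is symmetric and satisfies

$$V(i)\le H(i,j)\le V(i)+\alpha(i,j),\qquad i\ne j, \tag{7}$$

$$H(i,j)\le\max\{H(i,l),H(l,j)\},\qquad i,j,l\in\Sigma. \tag{8}$$

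The lower bound in (7) comes from the cut $\{i\}$. The upper bound holds because the pair $(i,j)$ crosses every cut separating $i$ from $j$. For distinct states, (8) holds because such a cut also separates $l$ from $i$ or from $j$. The other cases of (8) are trivial or follow from (7).

We now come to the main estimate. Fix times $m<n$. Start the chain at time $m$ with any distribution $\mu_m$, and let $\mu_k$ be its distribution at time $k$. For real $t$, define the weighted occupation time

$$R_t(a)=\sum_{k=m}^{n-1}\epsilon_k^{\,t-V(a)}\mu_k(a).$$

**Lemma 4.2.** There is a constant $K$, depending only on $s,c_1,c_2$, such that

$$R_t(i)\le K\,[\,1-\mu_m(j)+R_t(j)\,]\qquad\text{whenever }t\ge H(i,j). \tag{9}$$

**Proof.** We shall have $K\ge1$, so assume $i\ne j$. Put $r=1-\mu_m(j)$, and let $A$ be any cut containing $j$ but not $i$. Let $I_k$ and $O_k$ be the probabilities that the step from time $k$ to time $k+1$ enters $A$ and leaves $A$, respectively. Then

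$$I_k-O_k=\mu_{k+1}(A)-\mu_k(A).$$

Since $t\ge h(A)$, the weights $w_k=\epsilon_k^{t-h(A)}$, $m\le k<n$, are nonincreasing and at most $1$. Setting $w_n=0$ and summing by parts, we get

$$\sum_{k=m}^{n-1}w_k(I_k-O_k)=\sum_{k=m}^{n-1}(w_k-w_{k+1})[\mu_{k+1}(A)-\mu_m(A)]\le r, \tag{10}$$

because each bracket is at most $r$.

By (6), every edge leaving $A$ from a state $a$ has exponent at least $h(A)-V(a)$. Also by (6), some edge enters $A$ from a state $b\notin A$ with exponent exactly $h(A)-V(b)$. Hence (3) gives

$$\sum_{k=m}^{n-1}w_kO_k\le c_2s\sum_{a\in A}R_t(a),\qquad\sum_{k=m}^{n-1}w_kI_k\ge c_1R_t(b).$$

Substituting in (10), we obtain

$$c_1R_t(b)\le r+c_2s\sum_{a\in A}R_t(a).$$

Thus adjoining $b$ to $A$ multiplies the quantity $r+\sum_{a\in A}R_t(a)$ by at most $M=1+(1+c_2s)/c_1$. Start from $A=\{j\}$ and repeat until $i$ has been adjoined. This takes at most $s-1$ steps, so (9) holds with $K=M^{s-1}$. □

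When the chain starts at $j$, the boundary term $1-\mu_m(j)$ vanishes. This yields a bound on the multistep transition matrix $P_{m,n}=p_m\cdots p_{n-1}$.

**Lemma 4.3.** For $i\ne j$ and $m<n$,

$$P_{m,n}(j,i)\le c_2s^2K\sum_{k=m}^{n-1}\epsilon_k^{H(i,j)-V(j)}. \tag{11}$$

**Proof.** Start the chain at $j$ at time $m$. Put $t=H(i,j)$ and

$$A=\{j\}\cup\{a:H(a,j)<t\}.$$

If $a\in A$ and $b\notin A$, then $H(a,b)\ge t$. For $a=j$ this is the definition of $A$, and otherwise it follows from (8). So $\alpha(a,b)\ge t-V(a)$ by (7). Since $i\notin A$, the chain must leave $A$ in order to reach $i$. Therefore

$$P_{m,n}(j,i)\le\sum_{k=m}^{n-1}\ \sum_{a\in A,\ b\notin A}\mu_k(a)p_k(a,b)\le c_2s\sum_{a\in A}R_t(a)\le c_2s^2K\,R_t(j),$$

by (3) and (9). Now use $\mu_k(j)\le1$. □

**Proof of Theorem 3.1.** *Sufficiency.* Put $d=D(i)$ and suppose that $\sum_k\epsilon_k^d=\infty$, so that $d<\infty$. Let $G=\{j:D(j)>d\}$ be the set of states deeper than $i$. We shall show that the chain spends most of a suitable time window in $G$, and is unlikely to get from $G$ to $i$ within that window.

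**Claim 4.1.** If $j\in G$, then $H(i,j)-V(j)>d$.

**Proof of Claim 4.1.** If $V(j)<V(i)$, then $H(i,j)\ge V(i)+d>V(j)+d$. If $V(j)\ge V(i)$, choose $l$ with $V(l)<V(i)$ and $H(i,l)=V(i)+d$. Then $V(l)<V(j)$, so $D(j)>d$ and (8) give

$$V(j)+d<H(j,l)\le\max\{H(i,j),\,V(i)+d\}.$$

As $V(i)+d\le V(j)+d$, the claim follows. □

Let $\mu_k$ be the distribution of $N_k$, and fix $L>0$. For large $n$, let $m<n$ be the largest index such that $\sum_{k=m}^{n-1}\epsilon_k^d\ge L$. This sum is at most $L+1$, and $m\to\infty$ as $n\to\infty$. Consequently, for each $d'>d$,

$$\sum_{k=m}^{n-1}\epsilon_k^{d'}\le(L+1)\epsilon_m^{d'-d}=o(1),\qquad\text{as }n\to\infty. \tag{12}$$

If $a\notin G$, there is a state $j$ with $V(j)<V(a)$ and $H(a,j)\le V(a)+d$. Lemma 4.2 with $t=V(a)+d$, followed by (12), gives

$$\sum_{k=m}^{n-1}\epsilon_k^d\mu_k(a)\le K\Big[1+\sum_{k=m}^{n-1}\epsilon_k^{d+V(a)-V(j)}\Big]=K+o(1). \tag{13}$$

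If $j\in G$, then (11), Claim 4.1, and (12) show that $P_{k,n}(j,i)=o(1)$, uniformly for $m\le k<n$. Conditioning on $N_k$, we obtain, with the same uniformity,

$$\mu_n(i)\le\sum_{a\notin G}\mu_k(a)+o(1).$$

Average this inequality over $m\le k<n$ with weights $\epsilon_k^d$, whose total is at least $L$. By (13),

$$\limsup_{n\to\infty}\mu_n(i)\le sK/L.$$

Since $L$ is arbitrary, $\mu_n(i)\to0$.

*Necessity.* Suppose that $\sum_k\epsilon_k^{D(i)}<\infty$, and let

$$C=\Big\{a:\sum_{k=1}^\infty\epsilon_k^{H(a,i)-V(i)}=\infty\Big\}.$$

Then $i\in C$. Every $a\in C$ has $V(a)\ge V(i)$, since otherwise $H(a,i)-V(i)\ge D(i)$ and the series would converge.

By (11), for all sufficiently large $m$, the chain started at $i$ at time $m$ has distributions $\mu_k$ with

$$\mu_k(C)\ge1/2,\qquad k\ge m.$$

Fix such an $m$ with $P\{N_m=i\}>0$. This is possible because, by (3) and strong connectivity, $i$ can be reached with positive probability from any state and any starting time.

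Put $t=\max_{a\in C}H(a,i)$. For every $n>m$, the inequality $V\ge V(i)$ on $C$ and Lemma 4.2 give

$$\frac12\sum_{k=m}^{n-1}\epsilon_k^{t-V(i)}\le\sum_{a\in C}R_t(a)\le sK\,R_t(i)=sK\sum_{k=m}^{n-1}\epsilon_k^{t-V(i)}\mu_k(i).$$

The left side tends to infinity with $n$, by the definition of $C$. Hence $\limsup_k\mu_k(i)\ge1/(2sK)$. Finally,

$$P\{N_k=i\}\ge P\{N_m=i\}\,\mu_k(i),$$

so $P\{N_k=i\}$ does not tend to zero. This proves (4). □

## 5. Conclusions

The convergence theorem of Gelfand and Mitter has been reduced to two observations. First, independent centered Gaussian errors or deterministic errors of size $O(T_k)$ change the off-diagonal transition probabilities only by bounded factors. Second, for irreducible $Q$ and $T_k\downarrow0$, such factors affect only the constant in the occupation inequality (9), from which both directions of the criterion follow.

Monotonicity of the schedule was used only in (10) and (12), and no bound on its increments was needed. The constant $K$ is exponential in the number of states, so the argument decides whether convergence occurs but does not provide practical running-time bounds.
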